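# When Projection Repairs Linearization: An Exact Theory of Multi-Class TRAK

Claude

*Autonomous unpublished manuscript*

**Abstract.** TRAK estimates the effect of deleting a training point by linearizing a scalar model output, projecting its gradients from $d$ to $k$ dimensions, and applying a leave-one-out formula. Existing theory bounds the errors of these steps one at a time. We ask whether they can cancel. For softmax regression with $K$ exchangeable classes, Gaussian features of arbitrary covariance, and $d,k$ proportional to the sample size $n$, we compute the limiting correlation between TRAK and actual retraining. With two classes, $k=d$ is optimal and exact. For every $K\ge3$, there are dimensions $d<n$ at which projecting multiplies the correlation by an arbitrarily large factor. From four classes on, the correlation of unprojected TRAK can vanish as $d/n\to1$ while the fitted model and its true influences remain well behaved. With many classes, the best projection dimension is $\min(d,n/2)$.

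## 1 Introduction

### 1.1 Related work and contributions

Data attribution asks how much each training point contributes to a prediction. Retraining without the point answers this directly, but is expensive. TRAK [12] replaces retraining with three approximations: linearization, random projection, and approximate leave-one-out (ALO) [13].

Tong, Zou, Ghosh and Maleki [15] bound the error of each step, in a regime where $d/n\to0$ under their scaling. They conclude that ALO is harmless, that linearization distorts magnitudes but still separates influential points from the others, and that projection erodes this separation. Their main example is softmax regression, which TRAK treats as nonlinear because it reduces the $K$ logits to one log-odds. This example raises a question that a step-by-step analysis cannot answer:

*Can the projection undo the damage done by the linearization, and if so, which $k$ is best?*

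Park et al. [12] observed that accuracy eventually falls as $k$ grows, and hypothesized a regularizing effect. Wang et al. [16] linked this experimentally to damping. A sketched inverse does behave like a ridge inverse to first order [10], and Seth et al. [14] develop this view for attribution. The sketching theorems in [14] and in Hu et al. [8] compare a sketched score with an unsketched one built on the same curvature matrix. They therefore do not say which is closer to retraining. Proportional-regime analyses of leave-one-out influence [6, 17] do not cover TRAK's scalar output or its sketch.

We give an exact formula for the correlation between TRAK and retraining, with all three approximations in force (Theorem 2.3). To our knowledge it is the first such formula.

**Scope of our contributions.** We treat Gaussian features, exchangeable classes, and one undamped sketch of one model. The covariance may be arbitrarily ill conditioned, and $d$ may exceed $n$. The work is theoretical and reports no simulations.

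**Negative result.** For $K\ge3$, the linearization error cannot be removed by rescaling. It can drive the correlation to zero, even with $d<n$ and no projection (Theorem 2.5).

**Positive result.** In that regime, projection improves the correlation by an unbounded factor. With many classes we find the whole accuracy curve, and projection helps exactly when $d>n/2$ (Theorem 2.6).

### 1.2 TRAK influence function

Let $m=K-1$ and $V=\{\theta\in\mathbb R^K:\sum_c\theta_c=0\}\cong\mathbb R^m$. The parameter is a linear map $W:\mathbb R^p\to V$, also viewed as a vector $\beta\in\mathbb R^d$ with $d=mp$. With $\pi=\pi(\theta)$ the softmax, define
$$\ell(y,\theta)=-\log\pi_y,\qquad r=-\nabla\ell=e_y-\pi,\qquad F=\nabla^2\ell=\operatorname{diag}(\pi)-\pi\pi^\top .$$
Matrices indexed by classes act on $V$. TRAK's output function is $f(y,\theta)=\log\frac{\pi_y}{1-\pi_y}$, with gradient $u=r/(1-\pi_y)$.

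Given samples $z_j=(y_j,x_j)$, let $\hat W$ minimize $\sum_j\ell(y_j,Wx_j)$, and let $\hat W_{/i}$ be the minimizer without $z_i$. The target is
$$\mathcal I^{\rm True}(z_i,z_{\rm new})=f(y_{\rm new},\hat W_{/i}x_{\rm new})-f(y_{\rm new},\hat Wx_{\rm new}).$$

**Step 1: Linearization.** TRAK freezes the gradients $g_j=u_j\otimes x_j$ at $\hat W$. This replaces the curvature $F$ by the rank-one matrix
$$T=w\,uu^\top,\qquad w=\chi(\pi_y),\qquad \chi(t)=t(1-t).$$
We call this $\chi$ the *standard weight*. For it, $T\preceq F$, with equality when $K=2$; see [9]. We also allow any Lipschitz $\chi$ that is positive on $(0,1)$. This includes the unweighted matrix of [12], where $\chi\equiv1$, and the empirical Fisher matrix, where $\chi(t)=(1-t)^2$.

**Step 2: Random projection.** For a $d\times k$ matrix $S$, set $\phi_j=S^\top g_j$.

**Step 3: ALO.** After the Sherman–Morrison identity, the score studied in [15] is
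$$\mathcal I^{\rm TRAK}(z_i,z_{\rm new};k)=-\phi_{\rm new}^\top\Big(\sum_{j\ne i}w_j\phi_j\phi_j^\top\Big)^{-1}S^\top(r_i\otimes x_i).\tag{1}$$
When $k=d$, the matrix $S$ cancels, and we call the score *unprojected*.

## 2 Main theoretical contributions

### 2.1 Theoretical framework

Fix a signal strength $s\ge0$. Let $\xi,\gamma$ be independent standard Gaussian vectors in $V$, and given them, draw $y$ from $\pi(s\xi)$. Define
$$\mathcal C_y=\{\theta\in V:\theta_y=\max_c\theta_c\},\qquad \delta_*=\delta_*(K,s)=\min_{\alpha\in\mathbb R}\mathbb E\operatorname{dist}^2(\alpha\xi+\gamma,\mathcal C_y)<m .$$
For $K=2$, this is the Candès–Sur threshold for existence of the maximum likelihood estimate [3].

**Assumption 2.1.**

**(A1) Data.** The samples are i.i.d., with $x\sim N(0,\Sigma)$, $\Sigma\succ0$, and labels drawn from $\pi(W^*x)$. The true logits are exchangeable: $W^*\Sigma W^{*\top}=s^2I$.

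**(A2) Sketch.** The matrix $S$ is independent of the data, has independent columns, and has rank $k$ with probability tending to one. Its law is invariant under $S\mapsto(P\otimes I_p)S$ for every permutation $P$ of the classes. A Gaussian sketch qualifies.

**(A3) Dimensions.** $K$ is fixed, $k\le d$, $d/n\to\delta\in(0,\delta_*)$, and $k/n\to\kappa\in(0,1)$.

Limits in $\delta$ or $K$ are always taken after $n\to\infty$.

Given $(\mu,\omega,a)\in\mathbb R\times(0,\infty)^2$, put $\zeta=\mu\xi+\omega\gamma$. Let $\theta=\operatorname{prox}_a(y,\zeta)$ be the unique solution of $\theta=\zeta+a\,r(y,\theta)$. These represent a point's logits before and after it joins the training set. Inside expectations, $r,u,F,T$ are evaluated at $(y,\theta)$ unless stated otherwise. Set $\Lambda_1=aF(I+aF)^{-1}$.

**Proposition 2.2.** *For $0<\delta<\delta_*$, the system*
$$\mathbb E\,r\cdot\xi=0,\qquad \mathbb E\operatorname{tr}\Lambda_1=\delta,\qquad a^2\,\mathbb E\|r\|^2=\delta\omega^2\tag{2}$$
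*has a unique solution, which is continuous in $\delta$. Under Assumption 2.1, $\hat W$ exists with probability tending to one, and the empirical law of $(y_j,\hat Wx_j)$ converges in probability to the law of $(y,\theta)$.*

*Moreover, $\delta_*(K,s)\to\infty$ as $K\to\infty$. For $s=0$ we have $\delta_*(2,0)=\frac12$, $\delta_*(3,0)=\frac56$, and*
$$\delta_*(K,0)\ge\delta_*(4,0)=\tfrac12+\tfrac3{2\pi}\arccos\tfrac13>1\qquad(K\ge4).$$

Limit laws of this kind for multinomial regression are known [1], and the proposition is only preparation. We prove it in the form we need.

### 2.2 Theoretical results

#### 2.2.1 Overview of the results

The matrix $\Lambda_1$ is the limiting leverage of a training point. Its counterpart for TRAK is
$$\Lambda_2=bT(I+bT)^{-1},\qquad h=\operatorname{tr}\Lambda_2=\frac{b\operatorname{tr}T}{1+b\operatorname{tr}T},$$
where $b>0$ is the unique solution of $\mathbb Eh=\kappa$. Define
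$$D_{ll'}=\mathbb E\operatorname{tr}\big[\Lambda_l(I-\Lambda_{l'})\big],\qquad \rho(\delta,\kappa)=\frac{\sqrt{D_{11}D_{22}}}{D_{12}}.\tag{3}$$
Since $\Lambda_2$ has rank one, $D_{22}=\mathbb Eh(1-h)\le\kappa(1-\kappa)$.

We show that $\rho$ is the correlation between TRAK and retraining. The table summarizes the consequences for the standard weight.

| Regime | Without projection | With projection |
|---|---|---|
| $K=2$ | $\rho=1$ | $\rho<1$ |
| $K\ge3$, $\delta\uparrow\min(1,\delta_*)$ | $\rho\to0$ | better by an unbounded factor |
| $\delta_*>1$, $\delta\uparrow1$ | $\rho\sim c\sqrt{1-\delta}$ | positive limit |
| $K\to\infty$ | optimal iff $\delta\le\frac12$ | best at $\kappa=\min(\delta,\frac12)$ |

#### 2.2.2 Size of influence

**Theorem 2.3.** *Suppose Assumption 2.1 holds and $z_{\rm new}$ is an independent sample. Then $\sqrt n\,(\mathcal I^{\rm True},\mathcal I^{\rm TRAK})(z_i,z_{\rm new})$ is tight. Every subsequential limit law has mean zero and covariance*
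$$c_0\begin{pmatrix}a^2/D_{11}&ab/D_{12}\\ ab/D_{12}&b^2/D_{22}\end{pmatrix},\qquad c_0=\mathbb E\|r\|^2\;\mathbb E\|u(y,\zeta)\|^2 .$$
*In particular, its correlation is $\rho(\delta,\kappa)$, whatever $\Sigma$ and the law of $S$. For self-influence,*
$$(\mathcal I^{\rm True},\mathcal I^{\rm TRAK})(z_i,z_i)\ \Rightarrow\ \big(f(y,\zeta)-f(y,\theta),\ -b\,u\cdot r\big).$$

The proof is in Appendix A.2.2.

**Remark 2.4.** Tong et al. measure separation by comparing self-influence with influence on an independent point. In their scaling, the ratio has order $\sqrt k$. By Theorem 2.3, its exact dependence on $k$ here is through $\sqrt{nD_{22}}$, which is at most $\sqrt{n\kappa(1-\kappa)}$. Too many projections thus weaken the separation, just as too few do.

#### 2.2.3 Linearization step

Expanding the square gives
$$2D_{12}=D_{11}+D_{22}+(\delta-\kappa)+\mathbb E\|\Lambda_1-\Lambda_2\|_F^2 .\tag{4}$$
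Hence $\rho=1$ exactly when $\kappa=\delta$ and $\Lambda_1=\Lambda_2$ almost surely. For $K=2$ and the standard weight, this holds at $k=d$. For $K\ge3$ it never holds, because the two ranks differ. The next theorem shows how large the loss can be.

**Theorem 2.5.** *Let $K\ge3$ and $s\ge0$, and use the standard weight.*

*(a) Suppose $\delta_*>1$, and let $\delta\uparrow1$. The rescaled variance $c_0a^2/D_{11}$ of the true influence has a finite positive limit. For some $c>0$ and every fixed $\kappa\in(0,1)$,*
$$\rho(\delta,\delta)\sim c\sqrt{1-\delta},\qquad \rho(\delta,\kappa)\to\rho(1,\kappa)>0 .$$

*(b) Suppose $\delta_*\le1$, and let $\delta\uparrow\delta_*$. There is $\kappa_0\in(0,\delta_*)$ such that $\rho(\delta,\delta)/\rho(\delta,\kappa)\to0$ for every fixed $\kappa\in(0,\kappa_0)$.*

The proof is in Appendix A.2.3. By Proposition 2.2, case (a) applies at $s=0$ exactly when $K\ge4$, and at every $s$ when $K$ is large enough. In that case, the singularity at $d=n$ comes from the linearization alone.

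#### 2.2.4 Projection step

Let $\sigma$ be the logistic function and $Z\sim N(0,1)$.

**Theorem 2.6.** *Fix $s\ge0$ and $\delta>0$, and let $K\to\infty$. The following hold uniformly over $\kappa\in(0,\delta]\cap(0,1)$.*

*(a) Uniformly over all weights $\chi$,*
$$\rho^2=\frac{\mathbb Eh(1-h)}\delta+o(1)\ \le\ \frac{\kappa(1-\kappa)}\delta+o(1)\ \le\ \frac1{4\delta}+o(1).$$
*The first inequality is an equality for $\chi\equiv1$.*

*(b) For the standard weight,*
$$\rho^2\to\frac1\delta\,\mathbb E\,\sigma'\big(c_\kappa+\sqrt{s^2+\delta}\,Z\big),\qquad\text{where}\quad \mathbb E\,\sigma\big(c_\kappa+\sqrt{s^2+\delta}\,Z\big)=\kappa .$$

*(c) For either of these two weights, every maximizer of $\rho(\delta,\cdot)$ converges to $\min(\delta,\frac12)$.*

The proof is in Appendix A.2.4.

**Example 2.7.** Take the standard weight, $s=0$, $d=0.99n$ and $K\to\infty$. Without projection, (a) bounds the correlation by $0.1$. At $k=n/2$, part (b) and $\sigma'(t)\ge\frac14e^{-t^2/4}$ show that it exceeds $0.45$.

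### 2.3 Discussion of the theoretical results

Without projection, both leverage matrices have mean trace $d/n$. The true model spreads this over $K-1$ eigenvalues, each below one. TRAK must put all of it in a single eigenvalue, which saturates as $d\to n$. Projection lowers TRAK's mean leverage to $k/n$, at the price of the term $\delta-\kappa$ in (4).

The factor $1-k/n$ is familiar from double descent for randomly projected least squares [2]. Here it belongs to an auxiliary regression that TRAK creates, although the trained model has no interpolation threshold at $d=n$.

Theorem 2.6(a) also shows that, with many classes, no choice of $\chi$ and $k$ gives a correlation above $\frac12\sqrt{n/d}$. Dropping the curvature weights, as [12] does, is optimal in this limit and strictly better than keeping them.

The proofs borrow the leave-one-out method of [5], Hilbert-space comparisons in the spirit of [7], and the density formula for a randomly perturbed objective [4]. The main difficulty is the smallest eigenvalue of TRAK's matrix, whose directions $u_j$ depend on the whole design. Tong et al. assume such a bound, and Lemma A.4 proves it here for every $\kappa<1$.

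## 3 Conclusion and future directions

In multi-class softmax regression, projection can repair part of TRAK's linearization error. Formula (3) gives the exact amount, and with many classes it selects $k=\min(d,n/2)$. Unbalanced classes and non-Gaussian features remain open. We have also not analyzed damping or ensembles, which need not obey the ceiling in Theorem 2.6.

## Appendix

**Organization.** Section A.1 fixes notation, Section A.2 proves the results, and Section A.3 contains four lemmas. The logical order is Lemmas A.1–A.3, Proposition 2.2, Lemma A.4, and then the theorems.

## A Proofs

### A.1 Notations

Constants $c,C>0$ do not depend on $n$, and "w.h.p." means with probability tending to one.

The substitution $x\mapsto Ax$, $S\mapsto(I\otimes A^{-\top})S$ changes no score and preserves (A2). We may therefore assume that $\Sigma=I$, $x=(\xi,x')\in V\times\mathbb R^{p-m}$ and $W^*x=s\xi$. Split $W=(W_1,W_2)$ accordingly. Let $\mathbf X$ be the $n\times p$ design and $X_j=I_m\otimes x_j^\top$, so that $X_j\beta=Wx_j$. Fix $\eta>0$ with $\max(p,k)\le(1-3\eta)n$ for large $n$.

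The maps $r,u,F,T$ are bounded and Lipschitz in $\theta$, with
$$\|r\|\le\sqrt2,\qquad 1\le\|u\|\le\sqrt2,\qquad \operatorname{tr}F\le1,\qquad F\succeq(\min_c\pi_c)I .$$
Write $F^{(1)}=F$ and $F^{(2)}=T$.

For $\lambda\ge0$, let $\beta$ minimize $L_\lambda=\frac1n\sum_{j=1}^n\ell(y_j,X_j\beta)+\frac\lambda2\|\beta\|^2$, and put $\theta_j=X_j\beta$. Call $\lambda$ *regular* if, for some $M$, w.h.p. $\beta$ exists and $\|\beta\|\le M$. Every $\lambda>0$ is regular, since $L_\lambda(0)=\log K$. At the minimizer, set
$$H_1=\frac1n\sum_jX_j^\top F_jX_j+\lambda I,\qquad H_2=\frac1n\sum_jX_j^\top T_jX_j .$$

For a subspace $E$ with basis matrix $B$, let $Q(E,H)=B(B^\top HB)^{-1}B^\top$. It obeys the resolvent and Woodbury identities, together with $QHQ=Q$ and $\operatorname{tr}(QH)=\dim E$. Block inversion shows that, for $E_0\subset E$,
$$0\preceq Q(E_0,H)\preceq Q(E,H),\quad\text{with a difference of rank }\dim E-\dim E_0.\tag{5}$$
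Put $Q_1=H_1^{-1}$ and $Q_2=Q(\operatorname{range}S,H_2)$.

For a $d\times d$ matrix $B$ with $p\times p$ blocks $B_{cc'}$, let $\tau(B)=(n^{-1}\operatorname{tr}B_{cc'})_{c,c'\le m}$. Then $\|\tau(B)\|\le C\|B\|_F/\sqrt n$.

We use the following consequence of bounded convergence.

**(E)** Suppose $Y_0,\dots,Y_n$ are exchangeable, $\max_j|Y_j|\le C$ w.h.p., and $Y_0\Rightarrow Y$. If $n^{-1}\sum_jY_j$ converges in probability to a constant, that constant is $\mathbb EY$.

### A.2 Proofs of theorems

#### A.2.1 Proof of Proposition 2.2

**Step 1: Limit equations.** Let $\lambda$ be regular. By Lemma A.2, every subsequence has a further subsequence along which, in probability,
$$W_1\to\mu I,\qquad W_2W_2^\top\to\omega^2I,\qquad \tau(Q_1)\to aI .$$
Here $\omega\ge0$, and $a>0$ because $H_1$ is bounded.

Add a sample $z_0$ as in Lemma A.3. Then $(y_0,\xi_0,X_0\beta^+)\Rightarrow(y,\xi,\theta)$. The same holds for sample $1$ by exchangeability, and $X_1\beta^+=\theta_1+o_P(1)$. Lemma A.2 now shows that the empirical law of $(y_j,\xi_j,\theta_j)$ converges to that of $(y,\xi,\theta)$. Its second moments are bounded w.h.p., so the convergence extends to continuous functions of linear growth.

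The condition $\frac1n\sum_jr_jx_j^\top=\lambda W$ and the inequality $L_\lambda(\beta)\le L_\lambda(0)$ give
$$\mathbb E\,r\cdot\xi=\lambda m\mu,\qquad \mathbb E\,r\cdot(\omega\gamma+ar)=\lambda m\omega^2,\qquad \mathbb E\,\ell(y,\theta)\le\log K.\tag{6}$$
Expand $\operatorname{tr}(Q_1^+H_1^+)=d$ as a sum over samples. Lemma A.3 and (E) give $\mathbb E\operatorname{tr}\Lambda_1=\delta-\lambda ma$. Since $\partial\theta/\partial\zeta=(I+aF)^{-1}$, Gaussian integration by parts gives
$$a\,\mathbb E\,r\cdot\gamma=-\omega\,\mathbb E\operatorname{tr}\Lambda_1 .\tag{7}$$
Substituting in (6) yields $a^2\mathbb E\|r\|^2=\delta\omega^2$. In particular $\omega>0$, and for $\lambda=0$ we obtain (2).

**Step 2: Boundedness.** Consider triples satisfying $a^2\mathbb E\|r\|^2\le\delta'\omega^2$ and $\mathbb E\ell\le\log K$. Suppose that $N=\sqrt{\mu^2+\omega^2}\to\infty$ and $(\mu,\omega)/N\to(\mu',\omega')$. Because $\operatorname{dist}(\theta,\mathcal C_y)\le\max_c\theta_c-\theta_y\le\ell(y,\theta)$,
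$$\operatorname{dist}(\zeta/N,\mathcal C_y)\le a\|r\|/N+\ell(y,\theta)/N .$$
The last term tends to zero in probability, so Fatou's lemma gives
$$\mathbb E\operatorname{dist}^2(\mu'\xi+\omega'\gamma,\mathcal C_y)\le\delta'\omega'^2 .\tag{8}$$
The left side is positive, since every label has positive conditional probability. Hence $\omega'>0$ and $\delta'\ge\delta_*$.

For $\delta<\delta_*$, the limits in Step 1 are therefore bounded in $N$, uniformly in $\lambda$. So one constant $M$ satisfies $\|\beta\|\le M$ w.h.p. for each $\lambda>0$. At that point $\|\nabla L_0\|\le\lambda M$. Taking $\lambda$ small and applying Lemma A.1(c) shows that $0$ is regular.

**Step 3: Uniqueness and continuity.** For a solution of (2), put $v=\gamma+ar/\omega=(\theta-\mu\xi)/\omega$. By (2) and (7),
$$\mathbb E\,v\cdot\gamma=\mathbb E\|v\|^2=m-\delta.\tag{9}$$
For two solutions, indexed by $i,j\in\{1,2\}$, Cauchy–Schwarz gives
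$$\frac{a_i}{\omega_i\omega_j}\,\mathbb E\,r_i\cdot\theta_j=\mathbb E\,v_i\cdot v_j-(m-\delta)\le0,$$
with equality when $i=j$. Thus $\mathbb E(r_1-r_2)\cdot(\theta_1-\theta_2)\ge0$, and strict convexity of $\ell$ forces $\theta_1=\theta_2$ almost surely. The triple is then determined, since $\mathbb E\,\theta\cdot\xi=m\mu$, $\mathbb E\,\theta\cdot\gamma=(m-\delta)\omega$ and $\theta-\zeta=ar$.

Now let $\delta$ range over a compact subset of $(0,\delta_*)$. Step 2 bounds $N$, and hence $\mathbb E\|\theta\|^2$. So $\mathbb E\|r\|^2$ is bounded below, and $a$ is bounded above by (2). Also $a\ge\delta$ because $\operatorname{tr}F\le1$, and this bounds $\omega$ below. Compactness and uniqueness give continuity.

**Step 4: Values of $\delta_*$.** Integration by parts gives $\mathbb E\xi_y=s\,\mathbb E\operatorname{tr}F(s\xi)\in[0,s]$. Also $\sqrt2\operatorname{dist}(z,\mathcal C_y)\ge\max_cz_c-z_y$. Jensen's inequality yields $\delta_*\ge\frac12(\mathbb E\max_c\gamma_c-s)_+^2\to\infty$.

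For $s=0$, the minimum is at $\alpha=0$. The distance is unchanged if $\gamma$ and the cone are taken in $\mathbb R^K$. There, deleting a class other than $y$ cannot increase it, so $\delta_*(K,0)$ is nondecreasing.

Finally, $\delta_*(K,0)=\sum_jj\,v_j$, where $v_j$ are the intrinsic volumes of the polar cone. Its generators $e_c-e_y$ meet at angles $\pi/3$. For $K=2$, $v_1=\frac12$. For $K=3$, $(v_1,v_2)=(\frac12,\frac16)$. For $K=4$,
$$v_3=\frac{3\arccos\frac13-\pi}{4\pi},\qquad v_2=\tfrac14,\qquad v_1=\tfrac12-v_3 .\qquad\blacksquare$$

#### A.2.2 Proof of Theorem 2.3

Set $\lambda=0$. Relabel the training set as $z_0,\dots,z_n$ with $i=0$. Then $\beta$ is the leave-one-out fit and $\beta^+$ is the full fit. By Lemma A.4, Lemmas A.2 and A.3 apply to $Q_2$. Pass to a subsequence along which $\tau(Q_l)\to a_lI$ and $\tau(Q_lQ_{l'})\to q_{ll'}I$. We know that $a_1=a$.

**Step 1: Trace identities.** Expanding $\operatorname{tr}(H_2^+Q_2^+)=k$ over samples, and using (11) and (E), gives $a_2=b$. For $(l,l')\in\{(1,1),(1,2),(2,2)\}$ we have the exact identity
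$$\frac1n\operatorname{tr}Q_{l'}^+=\frac1n\operatorname{tr}(H_l^+Q_l^+Q_{l'}^+)=\frac1n\sum_{j=0}^n\operatorname{tr}\Big(F_j^{(l)}\,\frac{X_jQ_l^+Q_{l'}^+X_j^\top}n\Big).$$
By (12) and (E), its limit is $ma_{l'}=q_{ll'}D_{ll'}/a_l$. Hence
$$q_{ll'}=m\,a_la_{l'}/D_{ll'} .\tag{10}$$

**Step 2: Bilinear representation.** Let $\Pi$ project $\mathbb R^p$ onto the orthogonal complement of the first $m$ coordinates and the rows of $W$. Put
$$u_\circ=u(y_{\rm new},X_{\rm new}\beta),\qquad r_\circ=r\big(y_0,\operatorname{prox}_a(y_0,X_0\beta)\big),$$
$$Y_l=n^{-1/2}\,(u_\circ\otimes\Pi x_{\rm new})^\top Q_l\,(r_\circ\otimes\Pi x_0).$$
We claim that $-\sqrt n\,(\mathcal I^{\rm True},\mathcal I^{\rm TRAK})=(Y_1,Y_2)+o_P(1)$.

For any $v$ independent of $z_{\rm new}$, we have $X_{\rm new}v=O_P(\|v\|)$. Lemma A.3 and Taylor's theorem therefore give
$$\mathcal I^{\rm True}=-\tfrac1nu_\circ^\top X_{\rm new}Q_1X_0^\top r_0+O_P(1/n).$$
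By (1),
$$\mathcal I^{\rm TRAK}=-\tfrac1nu(y_{\rm new},X_{\rm new}\beta^+)^\top X_{\rm new}Q_2^-X_0^\top r(y_0,X_0\beta^+).$$
The outer factors are $u_\circ+o_P(1)$ and $r_\circ+o_P(1)$. Also $X_{\rm new}Q_lX_0^\top=O_P(\sqrt n)$ and $X_{\rm new}(Q_2^--Q_2)X_0^\top=o_P(\sqrt n)$. Inserting $\Pi$ changes the middle factor by $O_P(1)$, because $I-\Pi$ has rank at most $2m$. This proves the claim.

**Step 3: Moments.** Given $z_1,\dots,z_n$ and $S$, the four vectors $u_\circ,r_\circ,\Pi x_{\rm new},\Pi x_0$ are independent. So $Y_l$ has conditional mean zero and, w.h.p., a bounded conditional fourth moment. The conditional covariance is
$$\tfrac1n\operatorname{tr}\big[(C_u\otimes\Pi)\,Q_l\,(C_r\otimes\Pi)\,Q_{l'}\big],$$
where $C_u,C_r$ are the conditional second-moment matrices of $u_\circ,r_\circ$.

These matrices converge to $\mathbb E\,u(y,\zeta)u(y,\zeta)^\top$ and $\mathbb E\,rr^\top$. Both limits commute with all class permutations, so they are scalar on $V$. The covariance therefore converges to $c_0q_{ll'}/m$, and (10) gives the stated matrix. The fourth-moment bound passes these moments to every limit law.

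For $z_{\rm new}=z_0$, use $X_0Q_2^-X_0^\top/n\to bI$ and $(y_0,X_0\beta,X_0\beta^+)\Rightarrow(y,\zeta,\theta)$. $\blacksquare$

#### A.2.3 Proof of Theorem 2.5

Write $t=\operatorname{tr}T=\pi_y(1-\pi_y)\|u\|^2$.

**Part (a).** The solution of (2) is continuous at $\delta=1$. This proves the claims about the true variance and about fixed $\kappa$.

Take $\kappa=\delta\uparrow1$. Since $t$ is bounded, $b\to\infty$. We have $1/t\le Ce^{4\|\theta\|}$ and $\|\theta\|\le\|\zeta\|+\sqrt2a$. By dominated convergence, both
$$b(1-\delta)=\mathbb E\frac b{1+bt}\qquad\text{and}\qquad bD_{22}=\mathbb E\frac{b^2t}{(1+bt)^2}$$
tend to the value of $\mathbb E[1/t]$ at $\delta=1$. So $D_{22}\sim1-\delta$.

Meanwhile $D_{11}$ has a positive limit, and $D_{12}\to\mathbb E\operatorname{tr}[\Lambda_1(I-uu^\top/\|u\|^2)]$. This is positive because $m\ge2$ and $\Lambda_1\succ0$.

**Part (b), Step 1: The limit of the fit.** The function defining $\delta_*$ is coercive. It is strictly convex because the polar cone has an interior. Let $\alpha_*$ be its minimizer, let $\bar\theta$ be the projection of $\alpha_*\xi+\gamma$ onto $\mathcal C_y$, and put $\psi=\bar\theta-\alpha_*\xi-\gamma$.

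Then $\mathbb E\,\psi\cdot\xi=0$, $\psi\cdot\bar\theta=0$ and $\mathbb E\|\psi\|^2=\delta_*$. Hence $\bar v=\gamma+\psi$ satisfies (9) with $\delta_*$ in place of $\delta$. Since $r\cdot\bar\theta\ge0$ and $\mathbb E\,r\cdot\xi=0$, we have $\mathbb E(v-\gamma)\cdot\bar v\ge0$. It follows that
$$\mathbb E\|ar/\omega-\psi\|^2=\mathbb E\|v-\bar v\|^2\le\delta_*-\delta\to0 .$$

As $r$ is bounded and $\psi$ is not, $a/\omega\to\infty$. Therefore $\pi_y\to1$ in probability, which forces $N\to\infty$ because $\mathbb E\|\theta\|^2\le CN^2$. Applying (8) with $\delta'=\delta_*$ gives $\omega\to\infty$ and $\mu/\omega\to\alpha_*$. Thus $\theta/\omega\to\bar\theta$. Limits of random variables below are in probability.

**Step 2: The denominator.** Let $\kappa_0=\mathbb P(\psi\ne0)$ and $p_0=\mathbb P(\bar\theta=0)>0$.

On $\{\psi\ne0\}$ we have $\psi_y>0$. So $a\operatorname{tr}F\ge a\pi_y(1-\pi_y)\to\infty$, and $\operatorname{tr}\Lambda_1\ge1-o_P(1)$. On $\{\bar\theta=0\}$, almost surely $\psi_c<0$ for all $c\ne y$. So $a\min_c\pi_c\to\infty$ and $\Lambda_1\to I$. Consequently,
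$$\delta_*\ge\kappa_0+(m-1)p_0>\kappa_0,\qquad (m-1)p_0-o(1)\le D_{12}\le\delta\quad\text{for all }\kappa .$$

**Step 3: The numerator.** We have $(a/\omega)t\to\bar t$, where $\bar t=\|\psi\|^2/\psi_y$ on $\{\psi\ne0\}$ and $\bar t=0$ elsewhere. For fixed $\kappa<\kappa_0$, the equation $\mathbb Eh=\kappa$ makes $b\omega/a$ converge in $(0,\infty)$. So $D_{22}$ has a positive limit.

For $\kappa=\delta\to\delta_*>\kappa_0$, the same equation forces $b\omega/a\to\infty$. So $h\to1$ on $\{\psi\ne0\}$. On $\{\psi=0\}$,
$$\omega^{-1}\log t\to\max_{c\ne y}\bar\theta_c-\bar\theta_y ,$$
and this limit has no atoms on that event. Since $\omega\to\infty$ and $b$ is deterministic, $|\log(bt)|\to\infty$ there. Hence $D_{22}=\mathbb Eh(1-h)\to0$.

The factor $D_{11}$ cancels in $\rho(\delta,\delta)/\rho(\delta,\kappa)$, so Steps 2 and 3 prove (b). $\blacksquare$

#### A.2.4 Proof of Theorem 2.6

Adding a constant to all logits changes nothing, so take $\xi,\gamma$ standard Gaussian in $\mathbb R^K$.

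**Step 1: $N$ stays bounded.** We have $\mathbb E\ell(y,\theta)\le\log K$, $\mathbb E\|\theta-\zeta\|^2=\delta\omega^2$ and $|\mathbb E\zeta_y|\le sN$. Since $\ell$ is $\sqrt2$-Lipschitz,
$$\Psi_K(N):=\frac1N\,\mathbb E\log\Big(\frac1K\sum_ce^{N\gamma_c}\Big)\le s+\sqrt{2\delta}.$$
By the power-mean inequality, $\Psi_K$ is nondecreasing. For fixed $N$, the law of large numbers and Fatou's lemma give $\liminf_K\Psi_K(N)\ge N/2$. Fatou's lemma applies after subtracting $K^{-1}\sum_c\gamma_c$, which has mean zero. Hence $\limsup N\le2(s+\sqrt{2\delta})$.

**Step 2: Part (a).** It follows that $\max_c\pi_c(\theta)\le e^{2\|\theta-\zeta\|}\max_c\pi_c(\zeta)\to0$ in probability. So $\|r\|$, $\|u\|$ and $\operatorname{tr}F$ tend to $1$, while $\|F\|\to0$.

By (2), $a$ is bounded, and therefore $\mathbb E\|\Lambda_1\|\to0$. The same equations then give $a\to\delta$ and $\omega^2\to\delta$. Finally,
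$$0\le\delta-D_{11}\le a\,\mathbb E\|\Lambda_1\|,\qquad 0\le\delta-D_{12}\le\mathbb E\|\Lambda_1\| .$$
These bounds involve neither $\chi$ nor $\kappa$, which proves the display in (a). For $\chi\equiv1$, we have $\operatorname{tr}T=\|u\|^2\to1$, so $h$ is asymptotically constant.

**Step 3: Part (b).** Since $\theta-\zeta=a(e_y-\pi(\theta))$, we have $\|\pi(\theta)-\pi(\zeta)\|_1\to0$ and $\pi_c(\theta)\le e^{2a}\pi_c(\zeta)$. Two integrations by parts, with $|\partial_c^2\pi_c|\le\pi_c$, give $\mathbb E\sum_c\pi_c(\zeta)\xi_c^2\le1+\mu^2$. By Cauchy–Schwarz, $\mathbb E(\pi(\theta)-\pi(\zeta))\cdot\xi\to0$. Hence
$$0=\mathbb E\,r\cdot\xi=s\,\mathbb E\operatorname{tr}F(s\xi)-\mu\,\mathbb E\operatorname{tr}F(\zeta)+o(1)=s-\mu+o(1).$$

The law of large numbers gives $\xi_y\Rightarrow N(s,1)$, and $\gamma_y$ is an independent standard Gaussian. Therefore
$$\log(K\operatorname{tr}T)=\zeta_y+a-N^2/2+o_P(1)$$
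converges to a Gaussian of variance $s^2+\delta$. The functions $\sigma(c+\cdot)$ and $\sigma'(c+\cdot)$ are bounded and Lipschitz uniformly in $c$. So $\mathbb Eh$ and $\mathbb Eh(1-h)$ approach their Gaussian counterparts uniformly in $b$. The limit in (b) is uniformly continuous in $\kappa\in(0,1)$, which proves (b).

**Step 4: Part (c).** The function $c\mapsto\mathbb E\sigma'(c+\sqrt{s^2+\delta}Z)$ is a convolution of two even densities that decrease strictly on $(0,\infty)$. It therefore has the same properties. Also $c_\kappa$ is increasing, with $c_{1/2}=0$. Both limit curves thus increase strictly up to $\kappa=\frac12$ and decrease strictly afterwards. Uniform convergence gives (c). $\blacksquare$

### A.3 Technical lemmas

**Lemma A.1 (Curvature).**

*(a) Let $A$ be a random matrix with at most $n$ rows, and let $\mathcal U$ be a set of unit vectors in a subspace of dimension $k'$. Suppose that each $Av$, $v\in\mathcal U$, is Gaussian with at least $k'+\eta n$ covariance eigenvalues $\ge c$. Then for fixed $B$ and all $\epsilon\in(0,1)$,*
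$$\mathbb P\Big(\inf_{v\in\mathcal U}\|Av\|<\epsilon\sqrt n,\ \|A\|\le B\sqrt n\Big)\le C^n\epsilon^{\eta n}.$$

*(b) For each $M$ there is $c>0$ such that the following hold w.h.p.: $\|\mathbf X\|\le3\sqrt n$; every submatrix $\mathbf X_J$ with $|J|\ge(1-\eta)n$ rows has $\sigma_{\min}(\mathbf X_J)\ge c\sqrt n$; and $\nabla^2L_0\succeq cI$ on the ball of radius $M+1$.*

*(c) On that event, let $L$ be $L_0$ plus a differentiable convex function. If $\|\beta'\|\le M$ and $\|\nabla L(\beta')\|<c$, then $L$ has a unique minimizer, within $\|\nabla L(\beta')\|/c$ of $\beta'$.*

*Proof.* (a) Project $Av$ onto $\lceil k'+\eta n\rceil$ of the stated eigenvectors, and multiply the density bound by the volume of a ball. This gives $\mathbb P(\|Av\|\le2\epsilon\sqrt n)\le C^n\epsilon^{k'+\eta n}$. Take a union bound over an $\epsilon/B$-net of $\mathcal U$, of size at most $(1+2B/\epsilon)^{k'}$.

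(b) The norm bound is standard. For the second claim, apply (a) with small $\epsilon$ to each of the at most $2^n$ submatrices. On the ball, $\sum_j\|X_j\beta\|^2\le9(M+1)^2n$. So all but $\eta n$ of the logit vectors are bounded by a constant, and for those $F_j\succeq cI$. The third claim follows from the second.

(c) At distance $t\le1$ from $\beta'$, the outward radial derivative of $L$ is at least $ct-\|\nabla L(\beta')\|$. $\blacksquare$

In the next two lemmas, statements involving $Q_2$ assume that $Q_2$ exists and $\|Q_2\|\le C$ w.h.p.

**Lemma A.2 (Concentration and symmetry).** *Let $\lambda$ be regular. For bounded Lipschitz $\varphi$, the average $n^{-1}\sum_j\varphi(y_j,\xi_j,\theta_j)$ is within $o_P(1)$ of a deterministic sequence. Each of $W_1$, $W_2W_2^\top$, $\tau(Q_l)$ and $\tau(Q_lQ_{l'})$ is within $o_P(1)$ of a bounded deterministic multiple of $I$.*

*Proof.* Let $\mathcal E$ be the event on which Lemma A.1(b), $\|\beta\|\le M$ and, when relevant, the bound on $Q_2$ hold. Treat the samples and the columns of $S$ as independent coordinates. Take two points of $\mathcal E$ that differ in $O(\sqrt n)$ coordinates.

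Since $r$ is bounded and the designs have norm at most $3\sqrt n$, the two gradients differ everywhere by $O(n^{-1/4})$. Lemma A.1(c) gives $\|\beta-\beta'\|=O(n^{-1/4})$. Hence $\sum\|\theta_j-\theta_j'\|^2=O(\sqrt n)$, where the sum is over the common samples.

The other samples contribute matrices of bounded norm and rank $O(\sqrt n)$ to $H_l$. So $\|H_l-H_l'\|_F=O(n^{1/4})$. Apply (5) to the span of the common columns, and then the resolvent identity. This gives $\|Q_l-Q_l'\|_F=O(n^{1/4})$. Every listed statistic therefore changes by $o(1)$.

McDiarmid's inequality [11], applied to the Hamming distance to a set, shows that two events of probability at least $\epsilon$ contain points differing in at most $C_\epsilon\sqrt n$ coordinates. Thus every entry of every statistic is within $o_P(1)$ of its median.

Next, a class permutation $P$ preserves the joint law through
$$(y_j,\xi_j,x_j',S)\mapsto(Py_j,P\xi_j,x_j',(P\otimes I)S).$$
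It sends $(W_1,W_2)$ to $(PW_1P^\top,PW_2)$, and $H_l$ to $OH_lO^\top$, where $O=P\otimes(P\oplus I)$. The matrix $O-P\otimes I$ has rank at most $m^2$. By (5), the new $Q_2$ differs from $OQ_2O^\top$ by a matrix of bounded rank and, w.h.p., bounded norm.

Since $\tau(OBO^\top)=P\tau(B)P^\top$, every limit point of the deterministic matrices commutes with all $P$. An operator on $V$ with this property is scalar. $\blacksquare$

For an independent sample $z_0$, let $\beta^+$ minimize $L_\lambda+\frac1n\ell(y_0,X_0\,\cdot)$. Define $H_l^-,Q_l^-$ like $H_l,Q_l$, but evaluated at $\beta^+$. Define $H_l^+,Q_l^+$ in the same way, with $j=0$ included in the sum.

**Lemma A.3 (Adding one point).** *Let $\lambda$ be regular, and suppose that $\tau(Q_l)\to a_lI$ and $\tau(Q_lQ_{l'})\to q_{ll'}I$. There is $\theta_0=\operatorname{prox}_{a_1}(y_0,X_0\beta)+o_P(1)$ such that, with $r_0=r(y_0,\theta_0)$,*
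$$\big\|\beta^+-\beta-\tfrac1nQ_1X_0^\top r_0\big\|=O_P(1/n).$$
*The quantities $\|X_0\beta^+-\theta_0\|$, $\max_{j\ge1}\|X_j(\beta^+-\beta)\|$, $\|Q_l^--Q_l\|$ and $\|\tau(Q_l^+)-\tau(Q_l)\|$ are all $o_P(1)$. Moreover,*
$$X_0Q_l^+X_0^\top/n=a_l(I+a_lF_0^{(l)})^{-1}+o_P(1),\tag{11}$$
$$X_0Q_l^+Q_{l'}^+X_0^\top/n=q_{ll'}(I+a_lF_0^{(l)})^{-1}(I+a_{l'}F_0^{(l')})^{-1}+o_P(1).\tag{12}$$

*Proof.* For $B$ of bounded norm and independent of $x_0$, Chebyshev's inequality gives
$$X_0BX_0^\top/n=\tau(B)+O_P(n^{-1/2}).\tag{13}$$
Let $V_0=X_0Q_1X_0^\top/n\succ0$. By strict convexity, $\theta_0=X_0\beta+V_0r(y_0,\theta_0)$ has a unique solution. It has the stated form because $V_0\to a_1I$ and the proximal map is $1$-Lipschitz.

Put $\Delta=\frac1nQ_1X_0^\top r_0$, so that $X_0(\beta+\Delta)=\theta_0$. For $j\ge1$, the entries of $X_jQ_1X_0^\top/n$ are conditionally centered Gaussians with variance $O(1/n)$. Hence $\sum_{j\ge1}\|X_j\Delta\|^4=O_P(1/n)$.

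The gradient of the new objective at $\beta+\Delta$ is
$$\nabla L_\lambda(\beta+\Delta)-H_1\Delta=\frac1n\sum_{j\ge1}X_j^\top\epsilon_j,\qquad \|\epsilon_j\|\le C\|X_j\Delta\|^2 .$$
Its norm is at most $Cn^{-1/2}(\sum_j\|X_j\Delta\|^4)^{1/2}=O_P(1/n)$. Lemma A.1(c) now gives the expansion of $\beta^+$, and with it both claims about logits.

Since $F$ and $T$ are Lipschitz, $\|H_l^--H_l\|=o_P(1)$, and so $\|Q_l^--Q_l\|=o_P(1)$. Also $0\preceq Q_l^+\preceq Q_l^-$, with a difference of rank at most $m$. Finally, Woodbury's identity gives
$$Q_l^+X_0^\top=Q_l^-X_0^\top\big(I+F_0^{(l)}X_0Q_l^-X_0^\top/n\big)^{-1}.$$
Together with (13), this proves (11) and (12). $\blacksquare$

**Lemma A.4 (Smallest eigenvalue of TRAK's matrix).** *Under Assumption 2.1 with $\lambda=0$, w.h.p. $Q_2$ exists and $\|Q_2\|\le C$.*

*Proof.* Condition on $E=\operatorname{range}S$. All bounds below are uniform over subspaces of dimension $k$. We must show that $H_2\succeq cI$ on $E$.

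**Step 1: A conditional law for the design.** Draw an independent $\nu\sim N(0,n^{-4}I_d)$, and let $\bar\beta$ solve $\nabla L_0(\bar\beta)=\nu$. By Lemma A.1(c), it exists w.h.p., and its logits are uniformly within $O_P(1/n)$ of those of $\beta$. It thus suffices to prove the claim at $\bar\beta$. From now on, everything is evaluated there.

Almost surely, $\nabla L_0$ is a diffeomorphism onto its image. Let $R$ be the $n\times m$ matrix with rows $r_j^\top$, so that $\nabla L_0=-R^\top\mathbf X/n$. By a change of variables, on the event that $\bar\beta$ exists, the density of $(\mathbf X,y,\bar\beta)$ is proportional to
$$\exp\Big(-\tfrac12\|\mathbf X\|_F^2-\tfrac{n^2}2\|R^\top\mathbf X\|_F^2\Big)\,\det H_1\,\prod_j\pi_{y_j}(s\xi_j).$$

Let $\Pi$ project onto the orthogonal complement of the first $m$ coordinates and the rows of $\bar W$. Let $\mathbf X^\perp$ and $\mathbf X^\parallel$ be the design written in orthonormal bases of the range and the kernel of $\Pi$. Condition on $\mathcal G=(\bar\beta,y,\mathbf X^\parallel)$, which determines every $\theta_j,r_j,u_j,w_j$.

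Both Frobenius norms split along $\Pi$. The conditional law of $\mathbf X^\perp$ is therefore
$$\frac{\det H_1}{\mathbb E_0\det H_1}\,d\mathbb P_0,\tag{14}$$
where under $\mathbb P_0$ the columns are i.i.d. $N(0,\Gamma)$ with $\Gamma=(I+n^2RR^\top)^{-1}$. Note that $0\preceq I-\Gamma\preceq I$, and $I-\Gamma$ has rank at most $m$.

**Step 2: Three properties of $\mathcal G$.** The following $\mathcal G$-measurable statements hold w.h.p.

1. The set $J=\{j:\|\theta_j\|\le C\}$ has at least $(1-\eta)n$ elements, and $\det(\mathbf X_J^{\parallel\top}\mathbf X_J^\parallel/n)\ge c$.
2. For every unit $e\in V$, we have $w_j(u_j\cdot e)^2\ge c$ for at least $(1-\eta)n$ indices.
3. Every $m\times p$ matrix $U$ with $U\Pi=0$ satisfies $\frac1n\sum_jw_j(u_j\cdot Ux_j)^2\ge c\|U\|_F^2$.

The first follows from Lemma A.1(b). For the others we use the limit law of $(y_j,\xi_j,\theta_j)$ from Section A.2.1. Since $\omega>0$, the pair $(\xi,\theta)$ has a positive density on $V^2$ given each value of $y$.

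For a unit $e\in V$, the function $r(y,\cdot)\cdot e$ is analytic and nonconstant. Hence $w(u\cdot e)^2>0$ almost surely. Let $\varphi_c(t)=\min\{1,(2-t/c)_+\}$. By Dini's theorem, $\sup_e\mathbb E\varphi_c(w(u\cdot e)^2)<\eta/2$ for small $c$. These test functions are uniformly Lipschitz in $e$, so their empirical means converge uniformly. This proves the second statement.

In the third, $Ux_j=B_1\xi_j+B_2\theta_j$ for $m\times m$ matrices with $\|U\|_F\le C\|(B_1,B_2)\|_F$. For each $\theta$, the vectors $u(1,\theta),\dots,u(K,\theta)$ span $V$. By full support, the quadratic form $\mathbb E\,w\,(u\cdot(B_1\xi+B_2\theta))^2$ is positive definite in $(B_1,B_2)$. It remains so after a continuous cutoff to a large compact set, and weak convergence finishes the argument.

**Step 3: Removing the determinant.** We have $H_1\succeq cI_m\otimes\mathbf X_J^\top\mathbf X_J/n$. Write the Gram determinant of $\mathbf X_J$ as a product of squared distances from each column to the span of the previous ones, starting with the columns of $\mathbf X_J^\parallel$.

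Under $\mathbb P_0$, each later factor has conditional mean at least $|J|-p-m\ge\eta n$. So $\mathbb E_0\det(\mathbf X_J^\top\mathbf X_J/n)\ge c\eta^p$. Jensen's inequality for the $m$-th power gives $\mathbb E_0\det H_1\ge c^n$.

On $\{\|\mathbf X\|\le3\sqrt n\}$ we have $\det H_1\le9^d$. On that event, the density in (14) is therefore at most $C^n$.

**Step 4: Small-ball bound.** Write $H_2=A^\top A/n$, where $(AU)_j=\sqrt{w_j}\,u_j\cdot Ux_j$. Then $\|A\|\le C\|\mathbf X\|$. Work on $\{\|\mathbf X\|\le3\sqrt n\}$. By the third property, there is $\epsilon_0>0$ such that $\|AU\|\ge c\sqrt n$ for all unit $U$ with $\|U\Pi\|_F\le\epsilon_0$.

Let $\mathcal U$ consist of the remaining unit vectors of $E$, and fix $U\in\mathcal U$. Under $\mathbb P_0$, the vector $AU$ is Gaussian. Its covariance is the entrywise product
$$\Gamma\circ G=\operatorname{diag}(G)-(I-\Gamma)\circ G,\qquad G_{ij}=\sqrt{w_iw_j}\,u_i^\top U\Pi U^\top u_j .$$
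The subtracted matrix has rank at most $m^2$.

If $e$ is a top unit eigenvector of $U\Pi U^\top$, then $G_{jj}\ge w_j(u_j\cdot e)^2\epsilon_0^2/m$. By the second property, at least $(1-\eta)n-m^2\ge k+\eta n$ covariance eigenvalues are bounded below by a positive constant.

Lemma A.1(a) and Step 3 now give
$$\mathbb P\Big(\inf_{U\in\mathcal U}\|AU\|<\epsilon\sqrt n,\ \|\mathbf X\|\le3\sqrt n\ \Big|\ \mathcal G\Big)\le C^n\epsilon^{\eta n}.$$
For a sufficiently small constant $\epsilon$, the right side tends to zero. $\blacksquare$
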